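\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumitem}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}

\title[Which Lyapunov-like functions make a walk contractive?]{Which Lyapunov-like functions make a walk contractive? A converse theorem for switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
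This article concerns the Lyapunov-like functions from which the weighted digraph of a discrete-time switched system is built. For linear subsystems with inputs and a strongly connected digraph, we determine the weights that such functions can produce, up to scaling and an arbitrarily small margin. Each irreducible block of the subsystem matrices carries an interval, and the weights are attainable exactly when the intervals of coupled blocks meet. Convex rational functions always suffice. In contrast to stability under arbitrary switching, homogeneous functions can fail in dimension two, and polynomials can fail in dimension three. For invertible, simultaneously triangularizable matrices, a linear program decides whether a given closed walk can be made contractive.
\end{abstract}

\maketitle

\section{Introduction}

In a \emph{switched system}, a \emph{switching signal} decides at each time which member of a family of systems moves the state. Kundu and Chatterjee \cite{KC14,KC15} construct stabilizing signals from a weighted digraph. Each subsystem is given a Lyapunov-like function. The growth rates of these functions weight the vertices, and their ratios weight the edges. A closed walk of negative total weight is called \emph{contractive}, and its repetition renders the system input-to-state stable (ISS).

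The weights depend on the functions. Choosing the functions so that a contractive closed walk appears is the ``co-design'' problem, which is left open in \cite[\S3]{KC15} and is posed again for linear subsystems in \cite[\S5]{Kundu19}. The partial solution in \cite{KQ} searches among quadratic forms. We ask a question that comes before any such search: \emph{for linear subsystems, among which functions must one look in order to miss no contractive walk?}

Existing converse theorems suggest that homogeneous functions should be enough. Under arbitrary switching, exponential stability of a linear system can always be certified by a norm, and by a homogeneous polynomial; see \cite{MCS} and its references. When switching is constrained by a digraph, one norm per vertex suffices \cite{PEDJ}. The closest work is that of Della Rossa and Tanwani \cite{DRT} on average dwell time in continuous time. They characterize the existence of multiple Lyapunov functions by a trajectory estimate with comparison functions, and treat linear systems through an exponential version of that estimate. These results do not determine what is lost by requiring homogeneity when some of the prescribed rates exceed one.

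We show that there is a loss, and describe it exactly. For linear subsystems and a strongly connected digraph, our results are the following:
\begin{itemize}[label=$\circ$,leftmargin=*]
\item We give a necessary and sufficient spectral condition for a vector of weights to be produced, up to scaling and a margin, by \emph{some} Lyapunov-like functions. Whenever it holds, convex rational functions of an explicit form suffice.
\item We give the corresponding conditions for homogeneous functions and for convex polynomials.
\item For each $K$ we exhibit two $3\times3$ matrices whose alternation can be made contractive, although polynomials of any degree need more than $K$ stable steps per unstable step.
\item For a given closed walk, co-design over all functions reduces to linear inequalities in finitely many scalars. Finitely many inequalities suffice for invertible, simultaneously triangularizable matrices.
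\end{itemize}

Our functions have one set of degrees at the origin and another at infinity, in the spirit of homogeneity in the bi-limit \cite{APA}. For nonlinear vector fields, the failure of polynomial Lyapunov functions and the usefulness of rational ones are known from \cite{AKP,AEK}. Here both occur with linear dynamics.

Definitions are collected in \S\ref{s:prob}. The results are stated and discussed in \S\ref{s:main}, and \S\ref{s:ex} works out an example. After some closing comments in \S\ref{s:concl}, the proofs are given in \S\ref{s:proofs}.

\textbf{Notation}: $\N=\{1,2,\ldots\}$. We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, $\rho(\cdot)$ for the spectral radius, and $\one$ for a vector of ones. The classes $\mathcal K$ and $\mathcal K_\infty$ are the usual ones.

\section{Problem Statement}\label{s:prob}

\subsection{The switched system}
Let $\P$ be a finite index set, and consider
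\[
x(t+1)=f_{\sigma(t)}(x(t),v(t)),\qquad x(t)\in\R^d,\quad v(t)\in\R^{d'},\quad \sigma(t)\in\P.
\]
The admissible transitions are the edges of a digraph $G$ with vertex set $\P$, which may have self-loops. The following assumption is in force throughout.

\begin{assump}\label{a:main}
The digraph $G$ is strongly connected, and $f_i(x,v)=A_ix+g_i(x,v)$, where $\norm{g_i(x,v)}\le\kappa(\norm v)$ for some $\kappa\in\mathcal K$.
\end{assump}

The basic case is $g_i(x,v)=B_iv$. Subsystem $i$ is ISS exactly when $\rho(A_i)<1$.

\begin{defn}[{cf.\ \cite[Assumptions 1 and 2]{KC15}}]
A \emph{certificate} with rates $\lambda_i,\mu_{ij}>0$ is a family of continuous functions $V_i:\R^d\to[0,\infty)$ such that, for some $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ and $\gamma\in\mathcal K$, and all $x,v$,
\begin{gather}
\underline\alpha(\norm x)\le V_i(x)\le\overline\alpha(\norm x),\qquad i\in\P,\label{e:c1}\\
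V_i(f_i(x,v))\le\lambda_iV_i(x)+\gamma(\norm v),\qquad i\in\P,\label{e:c2}\\
V_j(x)\le\mu_{ij}V_i(x)\quad\text{for every edge $(i,j)$ of $G$ with $i\ne j$}.\label{e:c3}
\end{gather}
A certificate is convex, polynomial, or (positively) homogeneous if every $V_i$ is.
\end{defn}

\subsection{The underlying weighted digraph}
For a closed walk $W$ on $G$, let $\Xi(W)$ be the sum of $\ln\lambda_i+\ln\mu_{ij}$ over its edges $(i,j)$, with $\mu_{ii}=1$. Let $n_i(W)$ be the number of these edges that start at $i$. The walk is \emph{contractive} if $\Xi(W)<0$, and repeating it then gives ISS \cite[Theorem 1]{KC15}.

It is convenient to separate motion from switching. Let $\widehat G$ be $G$ with a self-loop at every vertex, and let $\widehat E$ be its edge set. We attach a matrix $A_e$ and a weight $w_e$ to each $e\in\widehat E$:
\begin{itemize}[label=$\circ$,leftmargin=*]
\item the loop $(i,i)$ carries $A_i$ and $w_{ii}=\ln\lambda_i$;
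\item an edge $(i,j)$ with $i\ne j$ carries $\Id$ and $w_{ij}=\ln\mu_{ij}$.
\end{itemize}
Finite walks on $\widehat G$ will be called \emph{runs}. A run $u=e_1\cdots e_n$ has length $\abs u=n$, weight $w(u)=\sum_k w_{e_k}$ and matrix $A_u=A_{e_n}\cdots A_{e_1}$. Closed runs are nonempty. By strong connectivity, every product of the $A_i$ is the matrix of a run between any two prescribed vertices.

Inserting the loop $(i,i)$ before each edge $(i,j)$, $i\neq j$, turns $W$ into a closed run $\widehat W$ with $\Xi(W)=w(\widehat W)$. In \cite{KC15} it is also required that $w_{ii}<0$ for ISS subsystems and $w_{ii}>0$ for the others. Let $\Omega(W)$ be the open cone of all $w\in\R^{\widehat E}$ that obey this sign convention and satisfy $w(\widehat W)<0$.

\begin{defn}
A closed walk $W$ \emph{can be made contractive} if some certificate has weights in $\Omega(W)$. A vector $w\in\R^{\widehat E}$ is \emph{attainable} if some certificate has weights $L(w-\varepsilon\one)$ with $L,\varepsilon>0$.
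\end{defn}

A certificate remains valid when its weights are increased. Hence $W$ can be made contractive if and only if $\Omega(W)$ contains an attainable vector. The same holds within any class of certificates.

\subsection{Blocks and their intervals}
A subspace is \emph{invariant} if every $A_i$ maps it into itself. Put the $A_i$ simultaneously in block triangular form, with diagonal blocks that are irreducible over $\R$. Each diagonal position gives a family of matrices indexed by $\P$, which we call a \emph{block}. Simultaneously similar families count as the same block. By the Jordan--H\"older theorem the set of blocks is well defined, and so are the blocks of an invariant subspace and of a quotient by one. Let $\A$ be the algebra generated by $\Id$ and the $A_i$. For $B\in\A$, we write $B^S$ for its diagonal part in a fixed copy of the block $S$.

For a block $T$, let $Y_T$ be the smallest invariant subspace such that $T$ is not a block of $\R^d/Y_T$. It exists because $\R^d/(Y\cap Y')$ embeds in $\R^d/Y\oplus\R^d/Y'$. Informally, $Y_T$ is the part of the state space that $T$ influences.

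\begin{defn}
The block $T$ \emph{drives} $S$ if $S$ is a block of $Y_T$. Two blocks are \emph{coupled} if one drives the other.
\end{defn}

Every block drives itself.

\begin{ex}
Let $A_i=\left(\begin{smallmatrix}s_i&*\\0&t_i\end{smallmatrix}\right)$, with $S=(s_i)_{i\in\P}$ different from $T=(t_i)_{i\in\P}$. Then $S$ does not drive $T$, while $T$ drives $S$ unless the $A_i$ are simultaneously diagonalizable.
\end{ex}

\begin{defn}
Given $w$ and a block $S$, let $J_S$ be the set of $c>0$ for which there is $\delta>0$ with
\[
\rho(A_u^S)\le \e^{cw(u)-\delta\abs u}\qquad\text{for all closed runs }u.
\]
\end{defn}

The set $J_S$ is convex, and it is open because $\abs{w(u)}\le\abs u\max_e\abs{w_e}$. It is thus an open interval, possibly empty. Multiplying $w$ by $L>0$ divides all the intervals by $L$.

\section{Main Results}\label{s:main}

The first theorem describes the attainable weights and answers our question.

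\begin{thm}\label{t:all}
Under Assumption \ref{a:main}, the following are equivalent for $w\in\R^{\widehat E}$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $w$ is attainable.
\item $J_S\cap J_T\ne\emptyset$ whenever $T$ drives $S$, including when $T=S$.
\item $w$ is attainable by a convex certificate consisting of finite sums
\begin{equation}\label{e:form}
V_i(x)=\sum_k r_{ik}\,(\ell_{ik}^\top x)^{2p_{ik}}\bigl(1+(\ell_{ik}^\top x)^2\bigr)^{q_{ik}-p_{ik}},
\end{equation}
where $r_{ik}>0$, $\ell_{ik}\in\R^d$, $p_{ik},q_{ik}\in\N$, and at most $d$ different pairs $(p_{ik},q_{ik})$ occur.
\end{enumerate}
In particular, a closed walk that can be made contractive can be made so by convex rational functions.
\end{thm}

A term of \eqref{e:form} has degree $2p_{ik}$ at the origin and $2q_{ik}$ at infinity. Terms with $p_{ik}>q_{ik}$ behave as no polynomial can. The next theorem says when simpler functions suffice. For $c>0$, put
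\[
X_c=\sum_{T:\;c\notin J_T}Y_T .
\]

\begin{thm}\label{t:classes}
Under Assumption \ref{a:main}, a vector $w$ is attainable
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item by a homogeneous certificate if and only if $\bigcap_SJ_S\ne\emptyset$;
\item by a convex polynomial certificate if and only if $\bigcap_{c>0}X_c=\{0\}$.
\end{enumerate}
In both cases sums of even powers of linear forms suffice, and in case \textup{(i)} all the powers can be taken equal.
\end{thm}

\begin{cor}\label{c:low}
Let Assumption \ref{a:main} hold. If every two blocks are coupled, in particular if the family $(A_i)$ is irreducible, then every attainable vector is attainable by a homogeneous certificate. If $d\le2$, then every attainable vector is attainable by a convex polynomial certificate.
\end{cor}

The bound on the dimension is sharp, even if nonconvex polynomials are admitted.

\begin{thm}\label{t:gap}
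Let $\P=\{1,2\}$, let $G$ contain $(1,2)$ and $(2,1)$, and let $K\in\N$. There are invertible $A_1,A_2\in\R^{3\times3}$ such that, for any $g_i$ as in Assumption \ref{a:main}:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item the walk $1,2,1$ can be made contractive;
\item no polynomial certificate makes a closed walk $W$ with $n_1(W)\le Kn_2(W)$ contractive.
\end{enumerate}
The same holds in $\R^{2\times2}$ with ``homogeneous'' in place of ``polynomial''.
\end{thm}

\begin{rem}
Theorem \ref{t:classes}(i) is essentially the multinorm theorem \cite[Theorem 2.3]{PEDJ} applied to the matrices $\e^{-cw_e}A_e$, and is included for comparison. It explains the intervals: $c\in J_S$ means that the block $S$, taken alone, can be certified by functions of degree $1/c$. Decay along runs of negative weight bounds this degree from below, and growth along runs of positive weight bounds it from above. If every closed run has negative weight, there is no upper bound, and one large degree serves all blocks. This is why the phenomenon is absent from the classical converse theorems.
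\end{rem}

\begin{rem}
For linear subsystems, stability under one periodic signal can be read from eigenvalues. A certificate contains more information, since it bounds the matrix of \emph{every} run in terms of its weight; see \eqref{e:bound}. This is what makes certificates applicable to the aperiodic signals of \cite{KC14} and to average dwell time conditions. Theorems \ref{t:all} and \ref{t:classes} concern the weights themselves, so they apply to any open condition on $w$ that is invariant under positive scaling. They also show that attainability does not depend on the input terms $g_i$.
\end{rem}

\subsection{The co-design problem}
Theorem \ref{t:all} removes the unknown functions from the problem. Let $\mathcal D$ be the set of pairs $(S,T)$ such that $T$ drives $S$. It has at most $d^2$ elements. For $B\in\A$, write $\rho_{ST}(B)=\max\{\rho(B^S),\rho(B^T)\}$.

\begin{cor}\label{c:lp}
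Under Assumption \ref{a:main}, a closed walk $W$ can be made contractive if and only if there are $w\in\Omega(W)$ and numbers $p_{ST}>0$ such that
\begin{equation}\label{e:silp}
p_{ST}\ln\rho_{ST}(A_u)\le w(u)-\abs u\qquad\text{for all $(S,T)\in\mathcal D$ and all closed runs $u$},
\end{equation}
where $\ln0=-\infty$. If the $A_i$ are invertible and simultaneously triangularizable over $\mathbb C$, this is equivalent to the existence of numbers $p_{ST}>0$ with
\begin{equation}\label{e:lp}
\sum_{i\in\P}n_i(W)\max_{(S,T)\in\mathcal D}\,p_{ST}\ln\rho_{ST}(A_i)<0.
\end{equation}
\end{cor}

The inequalities \eqref{e:silp} are linear in the unknowns. Condition \eqref{e:lp} becomes a finite linear program once a variable is introduced for each maximum. A contractive closed walk contains a contractive cycle \cite{KBC}, so only the cycles of $G$ need to be examined. For general matrices, \eqref{e:silp} is a joint spectral radius condition, and we make no claim that it can be tested in finite time.

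\section{Numerical Example}\label{s:ex}

Fix $K\in\N$, put $\nu=2^{-K-2}$, and let
\begin{equation}\label{e:ex}
A_1=\begin{pmatrix}\nu&0&\nu\\0&1/2&0\\0&0&\nu\end{pmatrix},\qquad
A_2=\begin{pmatrix}1&1&0\\0&1&0\\0&0&2^K\end{pmatrix}.
\end{equation}
Subsystem $1$ is ISS and subsystem $2$ is not. Consider the weights
\[
w_{11}=-(K+1)\ln2,\qquad w_{22}=K\ln2,\qquad w_{12}=w_{21}=\tfrac14\ln2 .
\]
They belong to $\Omega(W)$ for $W=1,2,1$. The blocks are scalar, so $c\in J_S$ exactly when $\ln A_i^S<cw_{ii}$ for $i=1,2$. With $\be_1,\be_2,\be_3$ the standard basis, we find
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
S&(A_1^S,A_2^S)&Y_S&J_S\\\hline
S_1&(\nu,1)&\operatorname{span}\{\be_1\}&\bigl(0,\frac{K+2}{K+1}\bigr)\\
S_2&(1/2,1)&\operatorname{span}\{\be_1,\be_2\}&\bigl(0,\frac1{K+1}\bigr)\\
S_3&(\nu,2^K)&\operatorname{span}\{\be_1,\be_3\}&\bigl(1,\frac{K+2}{K+1}\bigr)
\end{array}
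\]
Both $S_2$ and $S_3$ drive $S_1$, and both of their intervals meet $J_{S_1}$. The intervals of $S_2$ and $S_3$ are disjoint, but these blocks are not coupled. By Theorem \ref{t:all}, $W$ can be made contractive. On the other hand, $\be_1\in X_c$ for every $c$, so the conditions of Theorem \ref{t:classes} fail.

For zero input, a certificate can be checked by hand. Let $V_1=V_2=V$, where
\[
V(x)=\min_{y+z=x_1}\Bigl\{\bigl(\tfrac14\abs y+\abs{x_2}\bigr)^{K+1}+\abs z+\abs{x_3}\Bigr\}.
\]
Updating a minimizing pair $(y,z)$ to $(\nu y,\nu z+\nu x_3)$ gives $V(A_1x)\le2^{-K-1}V(x)$. Updating it to $(y+x_2,z)$ gives $V(A_2x)\le2^KV(x)$, since $(5/4)^{K+1}\le2^K$. Thus $\Xi(W)=-\ln2$.

Along the first axis, $V$ has degree $K+1$ at the origin and degree $1$ at infinity. The proof of Theorem \ref{t:gap} shows that no polynomial can replace it. If $G$ has no self-loop at vertex $1$, as in \cite[\S4]{KC15}, then $n_1\le n_2$ for every closed walk. In that case polynomial certificates produce no contractive closed walk at all.

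\section{Conclusion}\label{s:concl}

For linear subsystems on a strongly connected digraph, we have identified the closed walks that can be made contractive, and a class of convex rational functions that makes them so. Homogeneous functions require one degree that suits all blocks. General functions require only that coupled blocks agree in pairs.

By Corollary \ref{c:low}, the difference occurs only for reducible families, such as cascades and parallel connections. It can disappear under perturbations that destroy this structure. For $K\ge2$, an irreducible pair close to \eqref{e:ex} has $\rho(A_1)\rho(A_2)>1$. This rules out homogeneous certificates for the walk $1,2,1$, and hence all certificates. We have not bounded the exponents in \eqref{e:form}, nor characterized the weights attainable by nonconvex polynomials.

\section{Proofs}\label{s:proofs}

The letters $C$ and $\delta$ denote positive constants that may change from line to line. They never depend on the run or on integers that tend to infinity.

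\subsection{Preliminaries}
We use two known facts. The first follows from the Berger--Wang formula \cite{BW} in the form for digraphs proved in \cite{Dai,Koz}. The second is the Bruhat decomposition, applied after refining both chains to complete flags.

\begin{fact}\label{f:bw}
If matrices $M_e$, $e\in\widehat E$, satisfy $\rho(M_u)\le\e^{-\delta\abs u}$ for all closed runs, then $\norm{M_u}\le C\e^{-\delta\abs u/2}$ for all runs.
\end{fact}

\begin{fact}\label{f:flags}
For any two chains of subspaces of $\R^d$ there is a basis such that each member of either chain is spanned by a subset of the basis.
\end{fact}

\begin{lem}\label{l:alg}
There are idempotents $Q_S\in\A$, one for each block, with $\sum_SQ_S=\Id$, $(Q_S)^S=\Id$, and $(Q_S)^T=0$ for $T\ne S$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The range of $Q_S$ lies in $Y_S$. If $Y$ is invariant and $Q_SY\ne\{0\}$, then $S$ is a block of $Y$.
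\item If $B\in\A$ and $B^T\ne0$, then every invariant subspace containing the range of $B$ contains $Y_T$.
\end{enumerate}
\end{lem}

\begin{proof}
The blocks are pairwise non-isomorphic simple $\A$-modules. By Wedderburn's theorem, $B\mapsto(B^S)_S$ maps $\A$ onto the product of the algebras $\{B^S:B\in\A\}$. Choose $B$ with $B^S=t_S\Id$ for distinct real numbers $t_S$, and let the $Q_S$ be its spectral projectors. They are polynomials in $B$ and have the stated diagonal parts.

On an invariant subspace or a quotient that does not have $S$ as a block, $Q_S$ induces a nilpotent idempotent, which is zero. This gives (i). If an invariant subspace $Y$ contains the range of $B$, then $B$ vanishes on every block of $\R^d/Y$. When $B^T\neq0$, none of these blocks is $T$, which gives (ii).
\end{proof}

For $B\in\A$ and $r>0$, let $\Pi$ be the spectral projector of $B$ for the eigenvalues of modulus greater than $r$. It is a real polynomial in $B$, and $\Pi^S\ne0$ if $\rho(B^S)>r$. Let $R$ be the inverse of $B$ on the range of $\Pi$, extended by zero on $\ker\Pi$. Then
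\begin{equation}\label{e:proj}
B^mR^m=R^mB^m=\Pi,\qquad\norm{R^m}\le Cr^{-m},\qquad m\in\N.
\end{equation}
The next lemma says that growth in a block can be passed on to any block that it drives.

\begin{lem}\label{l:two}
Let $T$ drive $S$, let $B,B'\in\A$, and let $0<r<\rho(B^S)$ and $0<r'<\rho((B')^T)$. There is a product $Z$ of the $A_i$, possibly empty, such that
\[
r^m(r')^n\le C\norm{B^mZ(B')^n}\qquad\text{for all }m,n\in\N.
\]
\end{lem}

\begin{proof}
Take $\Pi,R$ and $\Pi',R'$ as in \eqref{e:proj} for $(B,r)$ and $(B',r')$. Since $S$ is a block of $Y_T$, we have $\Pi Y_T\ne\{0\}$. By Lemma \ref{l:alg}(ii), $Y_T$ lies in the span of the ranges of the matrices $Z\Pi'$, where $Z$ ranges over all products. Hence $\Pi Z\Pi'\ne0$ for some $Z$. Now take norms in $\Pi Z\Pi'=R^m\bigl(B^mZ(B')^n\bigr)(R')^n$.
\end{proof}

The last lemma turns an estimate with a constant into a certificate. It uses two familiar devices from converse theorems: summing over runs of bounded length, and replacing a maximum by a sum of high powers (cf.\ \cite{PEDJ,MCS}).

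\begin{lem}\label{l:smooth}
Let $\ell_1,\ldots,\ell_s$ span $\R^d$, let $p_k,q_k$ be positive rationals, and put
\[
\theta_k(t)=\abs t^{p_k}(1+t^2)^{(q_k-p_k)/2},\qquad U(x)=\max_k\theta_k(\ell_k^\top x).
\]
Suppose that
\begin{equation}\label{e:U}
U(A_ux)\le C\e^{w(u)-\delta\abs u}\,U(x)\qquad\text{for all runs $u$ and all $x$}.
\end{equation}
Then $w$ is attainable by a convex certificate of the form \eqref{e:form} whose pairs of exponents are $(Lp_k/2,Lq_k/2)$, $1\le k\le s$, for some $L\in\N$.
\end{lem}

\begin{proof}
Keep $C,\delta$ fixed as in \eqref{e:U}. Put $w'=w-\frac\delta2\one$, and choose $n\in\N$ with $C\e^{-\delta n/2}\le\frac12$. For $t>0$, the function
\[
\chi_k(t)=\frac{t\theta_k'(t)}{\theta_k(t)}=\frac{p_k+q_kt^2}{1+t^2}
\]
lies between $p_k$ and $q_k$, and $t\chi_k'(t)$ is bounded. For $\Theta_k=\theta_k^L$ we have
\[
t^2\Theta_k''/\Theta_k=L^2\chi_k^2-L\chi_k+Lt\chi_k',
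\]
which is positive for all $t>0$ once $L$ is large. Fix such an $L$ for which all $Lp_k/2$ and $Lq_k/2$ are integers and $s\abs{\widehat E}^n2^{-L}\le1$. Each $\Theta_k$ is then an even, smooth, convex rational function. Define
\[
\Phi(x)=\sum_k\Theta_k(\ell_k^\top x),\qquad
V_i(x)=\sum_{\substack{u\text{ starting at }i\\0\le\abs u<n}}\e^{-Lw'(u)}\,\Phi(A_ux).
\]
The $V_i$ are convex and of the form \eqref{e:form}. They satisfy \eqref{e:c1} because $V_i(0)=0$ and $V_i\ge\Phi$.

Let $e=(i,j)\in\widehat E$. Then $\e^{-Lw'_e}V_j(A_ex)$ is the sum of $\e^{-Lw'(u)}\Phi(A_ux)$ over the runs $u$ that begin with $e$ and have length at most $n$. The terms with $\abs u<n$ occur in $V_i(x)-\Phi(x)$. Since $U^L\le\Phi\le sU^L$, each term with $\abs u=n$ is at most $s2^{-L}\Phi(x)$ by \eqref{e:U}, so these terms add up to at most $\Phi(x)$. Therefore
\begin{equation}\label{e:edge}
V_j(A_ex)\le\e^{Lw'_e}V_i(x).
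\end{equation}

It remains to include the input. Let $\Lambda=L\max_k\max\{p_k,q_k\}$. Then $\Theta_k(\tau t)\le\tau^\Lambda\Theta_k(t)$ for $\tau\ge1$. For any $\zeta>0$ we have $\abs{t+t'}\le\max\{(1+\zeta)\abs t,(1+\zeta^{-1})\abs{t'}\}$, and so
\[
V_i(x+y)\le(1+\zeta)^\Lambda V_i(x)+(1+\zeta^{-1})^\Lambda V_i(y).
\]
Choose $\zeta$ with $(1+\zeta)^\Lambda\le\e^{L\delta/4}$. Together with \eqref{e:edge}, this gives \eqref{e:c2} and \eqref{e:c3} with weights $L(w-\frac\delta4\one)$ and $\gamma=(1+\zeta^{-1})^\Lambda\,\overline\alpha\circ\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{t:all}}
Clearly (c) implies (a).

\begin{proof}[Proof that \textup{(a)} implies \textup{(b)}]
Condition (b) is invariant under positive scaling of $w$. We may therefore assume that there is a certificate with weights $w'=w-\varepsilon\one$. Taking $v=0$ gives
\begin{equation}\label{e:run}
V_j(A_ux)\le\e^{w'(u)}V_i(x)\qquad\text{for every run $u$ from $i$ to $j$},
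\end{equation}
and hence
\begin{equation}\label{e:bound}
\norm{A_u}\le\underline\alpha^{-1}\bigl(\e^{w'(u)}\,\overline\alpha(1)\bigr).
\end{equation}

\emph{Step 1: there are $c_-,c_+>0$ such that every closed run satisfies}
\begin{equation}\label{e:crude}
\rho(A_u)\le\e^{c_+w'(u)}\ \text{ if }w'(u)\ge0,\qquad
\rho(A_u)\le\e^{c_-w'(u)}\ \text{ if }w'(u)<0.
\end{equation}
Let $h=1+\max_e\abs{w'_e}$. By \eqref{e:bound}, there is $\Delta\ge h$ such that $\norm{A_u}\le\frac12$ whenever $w'(u)\le h-\Delta$. There is also $M\ge2$ such that $\norm{A_u}\le M$ whenever $w'(u)\le h+\Delta$.

Given a run $u$, let $m=\lfloor\abs{w'(u)}/\Delta\rfloor$. If $w'(u)\ge0$, cut $u$ where its accumulated weight first reaches or passes $\Delta,2\Delta,\ldots,m\Delta$. Each of the $m+1$ pieces has weight at most $h+\Delta$, so $\norm{A_u}\le M^{m+1}$. If $w'(u)<0$, cut at the levels $-\Delta,\ldots,-m\Delta$ instead. The first $m$ pieces have weight at most $h-\Delta$ and the last has weight at most $h$, so $\norm{A_u}\le2^{-m}M$. Applying these bounds to the powers of a closed run gives \eqref{e:crude}, with $c_+=(\ln M)/\Delta$ and $c_-=(\ln2)/\Delta$.

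\emph{Step 2: a common exponent for coupled blocks.}
Let $T$ drive $S$. Consider the ratios $\ln\rho(A_u^{S'})/w'(u)$, where $S'\in\{S,T\}$, the run $u$ is closed, and $\rho(A_u^{S'})>0$. Let $a$ be their supremum over $w'(u)>0$, and let $b$ be their infimum over $w'(u)<0$, with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. By \eqref{e:crude}, $a\le c_+$ and $b\ge c_-$.

Suppose that $b<a$, and pick $b<c'<c''<a$. There are blocks $S_\pm\in\{S,T\}$ and closed runs $u_\pm$, with $w'(u_-)<0<w'(u_+)$, such that
\[
\rho(A_{u_+}^{S_+})>r_+:=\e^{c''w'(u_+)},\qquad
\rho(A_{u_-}^{S_-})>r_-:=\e^{c'w'(u_-)}.
\]
One of $S_+,S_-$ drives the other. By Lemma \ref{l:two}, there is a fixed run that joins $m$ copies of $u_+$ and $n$ copies of $u_-$, in one of the two orders, into a run $u_{m,n}$ with $r_+^mr_-^n\le C\norm{A_{u_{m,n}}}$. Take $m=\lceil k/w'(u_+)\rceil$ and $n=\lceil k/\abs{w'(u_-)}\rceil$, and let $k\to\infty$. The weights $w'(u_{m,n})$ stay bounded, whereas $\e^{(c''-c')k}\le Cr_+^mr_-^n$. This contradicts \eqref{e:bound}.

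Thus $a\le b$. Since $a<\infty$ and $b>0$, there is a real $c>0$ with $a\le c\le b$. For $S'\in\{S,T\}$ and every closed run,
\[
\rho(A_u^{S'})\le\e^{cw'(u)}=\e^{cw(u)-c\varepsilon\abs u},
\]
where the case $w'(u)=0$ is covered by \eqref{e:crude}. Hence $c\in J_S\cap J_T$.
\end{proof}

\begin{proof}[Proof that \textup{(b)} implies \textup{(c)}]
For each $(S,T)\in\mathcal D$ choose a rational point in $J_S\cap J_T$. Let $[a_S,b_S]\subset J_S$ be the convex hull of the points chosen for the pairs that involve $S$. The endpoints are positive rationals, and the intervals $[a_S,b_S]$ of coupled blocks meet.

\emph{Step 1: expansion of a product.}
Let $D_{S,u}$ be the product of the matrices $Q_SA_eQ_S$ along the run $u$, with $D_{S,u}=Q_S$ if $u$ is empty. Its diagonal parts are $A_u^S$ in the copies of $S$ and zero elsewhere. Apply Fact \ref{f:bw} to $\e^{-cw_e}Q_SA_eQ_S$ for $c=a_S$ and for $c=b_S$. Since $\e^{cw(u)}$ is monotone in $c$, we get
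\begin{equation}\label{e:D}
\norm{D_{S,u}}\le C\e^{cw(u)-\delta\abs u}\qquad\text{for all }c\in[a_S,b_S].
\end{equation}
Insert $\Id=\sum_SQ_S$ before, between and after the factors of $A_u$, and group equal consecutive indices. This writes $A_u$ as a sum of terms
\[
\Gamma=D_{S_m,u_m}A_{e_m}D_{S_{m-1},u_{m-1}}\cdots A_{e_1}D_{S_0,u_0},
\]
where $u=u_0e_1u_1\cdots e_mu_m$ and $S_l\ne S_{l-1}$. Each $Q_{S_l}A_{e_l}Q_{S_{l-1}}$ is strictly block triangular, so $\Gamma=0$ if $m\ge d$. Thus at most $C(1+\abs u)^d$ terms are nonzero.

If $\Gamma\ne0$ and $l'<l$, then $Q_{S_l}BQ_{S_{l'}}\ne0$ for some $B\in\A$. By Lemma \ref{l:alg}(i), $S_{l'}$ drives $S_l$. The intervals of $S_0,\ldots,S_m$ therefore meet in pairs, which means that
\[
a:=\max_la_{S_l}\le b:=\min_lb_{S_l}.
\]
Using \eqref{e:D} with $c=a$ in all factors, and then with $c=b$ in all factors, we obtain
\begin{equation}\label{e:Gamma}
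\norm\Gamma\le C\exp\bigl(\min\{aw(u),bw(u)\}-\delta\abs u\bigr).
\end{equation}

\emph{Step 2: coordinates.}
Consider the two chains of invariant subspaces
\[
F_c=\sum_{T:\,b_T\le c}Y_T,\qquad H_c=\sum_{T:\,a_T\ge c}Y_T,\qquad c>0.
\]
Each chain contains $\{0\}$. Each also contains $\R^d$, because the quotient by $\sum_TY_T$ has no blocks. Choose a basis $\xi_1,\ldots,\xi_d$ as in Fact \ref{f:flags}, use coordinates in this basis, and put
\[
c_k^0=\min\{c:\xi_k\in F_c\},\qquad c_k^\infty=\max\{c:\xi_k\in H_c\}.
\]
These numbers are positive rationals. We claim that if the entry $\Gamma_{jk}$ is nonzero, then
\begin{equation}\label{e:order}
c_j^0\le c_k^0,\qquad c_k^\infty\le c_j^\infty,\qquad
a\le\min\{c_k^0,c_j^\infty\},\qquad\max\{c_j^0,c_k^\infty\}\le b.
\end{equation}

Indeed, any member of either chain that contains $\Gamma\xi_k$ also contains $\xi_j$. Since $\Gamma\xi_k\in F_{c_k^0}\cap H_{c_k^\infty}$, the first two inequalities follow.

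Next let $S$ be one of $S_0,\ldots,S_m$, and write $\Gamma=\Gamma'Q_S\Gamma''$ with $\Gamma',\Gamma''\in\A$. Then $\Gamma\xi_k\in Y_S\subset F_{b_S}\cap H_{a_S}$, so $c_j^0\le b_S$ and $a_S\le c_j^\infty$. Moreover $Q_S\Gamma''\xi_k\ne0$, so by Lemma \ref{l:alg}(i), $S$ is a block of both $F_{c_k^0}$ and $H_{c_k^\infty}$. A block of a sum of invariant subspaces is a block of one of them. Hence $S$ is driven by some $T$ with $b_T\le c_k^0$, and by some $T'$ with $a_{T'}\ge c_k^\infty$. It follows that $a_S\le b_T\le c_k^0$ and $c_k^\infty\le a_{T'}\le b_S$. This proves \eqref{e:order}.

\emph{Step 3: one scale for all coordinates.}
For $c,c'>0$, let $\psi[c,c']:\R\to\R$ equal $cs$ for $s\le0$ and $c's$ for $s\ge0$. Put $\phi_k=\psi[c_k^0,c_k^\infty]$. We show that \eqref{e:order} implies
\begin{equation}\label{e:phi}
\min\{a\omega,b\omega\}\le\phi_j(s+\omega)-\phi_k(s)\qquad\text{for all }s,\omega\in\R.
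\end{equation}
Take $\psi=\psi[c_k^0,c_j^\infty]$ if $\omega\ge0$, and $\psi=\psi[c_j^0,c_k^\infty]$ if $\omega<0$. In both cases the first two inequalities in \eqref{e:order} give $\phi_k\le\psi\le\phi_j$. The right side of \eqref{e:phi} is therefore at least $\psi(s+\omega)-\psi(s)$. If $\omega\ge0$, both slopes of $\psi$ are at least $a$, and this difference is at least $a\omega$. If $\omega<0$, both slopes are at most $b$, and it is at least $b\omega$. This proves \eqref{e:phi}.

Combine \eqref{e:Gamma} with \eqref{e:phi} for $\omega=w(u)$, and sum over the terms $\Gamma$. Decreasing $\delta$ absorbs their number, and we obtain
\begin{equation}\label{e:entry}
\abs{(A_u)_{jk}}\,\e^{\phi_k(s)}\le C\e^{-\delta\abs u}\,\e^{\phi_j(s+w(u))}\qquad\text{for all }j,k,s,u.
\end{equation}
Define $\widetilde U(x)=\max_k\exp\phi_k^{-1}(\ln\abs{x_k})$, where a zero coordinate contributes zero. If $\widetilde U(x)=\e^s$, then $\abs{x_k}\le\e^{\phi_k(s)}$ for all $k$, and \eqref{e:entry} gives
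\[
\ln\abs{(A_ux)_j}\le\phi_j(s+w(u))+C-\delta\abs u.
\]
The slopes of the $\phi_j^{-1}$ lie between two positive constants. Hence $\widetilde U$ satisfies \eqref{e:U}, with new $C$ and $\delta$.

Finally, put $p_k=1/c_k^0$ and $q_k=1/c_k^\infty$. The function $\exp\phi_k^{-1}(\ln\abs t)$ equals $\abs t^{p_k}$ for $\abs t\le1$ and $\abs t^{q_k}$ for $\abs t\ge1$, so it is within a constant factor of $\theta_k(t)$. Thus $U(x)=\max_k\theta_k(x_k)$ satisfies \eqref{e:U} as well. Lemma \ref{l:smooth}, applied to the $d$ coordinate functionals, gives (c).
\end{proof}

\subsection{Proof of Theorem \ref{t:classes}}

\begin{proof}[Sufficiency]
Suppose that $\bigcap_cX_c=\{0\}$. There are only finitely many different subspaces $X_c$. Since the $J_S$ are open, any $c$ can be replaced by a nearby rational without enlarging $X_c$. So $\bigcap_jX_{c_j}=\{0\}$ for finitely many rationals $c_j>0$, and we may assume that each $X_{c_j}\neq\R^d$.

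Every block $S$ of $\R^d/X_{c_j}$ has $c_j\in J_S$. By Fact \ref{f:bw}, the map induced by $A_u$ on this quotient has norm at most $C\e^{c_jw(u)-\delta\abs u}$. Let $\pi_j$ be a matrix of full row rank with kernel $X_{c_j}$. Then $U(x)=\max_j\norm{\pi_jx}_\infty^{1/c_j}$ satisfies \eqref{e:U}. Lemma \ref{l:smooth} applies with $p_k=q_k$ and produces sums of even powers of linear forms.

If $\bigcap_SJ_S\ne\emptyset$, a single rational $c$ has $X_c=\{0\}$, and all the powers are equal.
\end{proof}

\begin{proof}[Necessity]
Both conditions are invariant under positive scaling of $w$, so assume again that the certificate has weights $w'=w-\varepsilon\one$. By \eqref{e:c3} and strong connectivity, the $V_i$ are within constant factors of each other. Fix $i$ and put $V(x)=V_i(x)+V_i(-x)$. Then \eqref{e:run} gives
\begin{equation}\label{e:V}
V(A_ux)\le C\e^{w'(u)}V(x)\qquad\text{for all runs $u$ and all $x$}.
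\end{equation}

(i) If $V$ is homogeneous of degree $p$, it is comparable to $\norm x^p$. Then $\norm{A_u}\le C\e^{w'(u)/p}$. Applying this to the powers of closed runs shows that $1/p$ lies in every $J_S$.

(ii) Let $V$ be a convex polynomial. For $p>0$, put
\[
M_p^0=\{x:V(tx)=o(t^p)\text{ as }t\downarrow0\},\qquad
M_p^\infty=\{x:V(tx)=o(t^p)\text{ as }t\to\infty\}.
\]
These sets are subspaces, because $V$ is even and $2V(x+y)\le V(2x)+V(2y)$. They are invariant by \eqref{e:V}. We claim that
\begin{equation}\label{e:incl}
X_{1/p}\subset M_p^0+M_p^\infty .
\end{equation}

Let $1/p\notin J_T$. Then some closed run $u$ has $\rho(A_u^T)>\e^{w'(u)/p}$. Choose $r\ne1$ strictly between these two numbers, and take $\Pi,R$ as in \eqref{e:proj} for $B=A_u$. Fix $x$ in the range of $\Pi$. For $1\le\tau\le\max\{r,1/r\}$ we have $\tau r^mx=A_u^m(\tau r^mR^mx)$, and the vector in parentheses is bounded uniformly in $\tau$ and $m$. By \eqref{e:V},
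\[
V(\tau r^mx)\le C\e^{mw'(u)}=o(r^{mp})\qquad\text{as }m\to\infty,
\]
uniformly in $\tau$. So the range of $\Pi$ lies in $M_p^0$ if $r<1$, and in $M_p^\infty$ if $r>1$. By Lemma \ref{l:alg}(ii), so does $Y_T$. This proves \eqref{e:incl}.

The families $(M_p^0)_p$ and $(M_p^\infty)_p$ are chains. Choose a basis $\xi_1,\ldots,\xi_d$ for them as in Fact \ref{f:flags}. Given $k$, let $p\ge1$ be the degree of the nonzero polynomial $t\mapsto V(t\xi_k)$. Then $\xi_k$ belongs to neither $M_p^0$ nor $M_p^\infty$. By \eqref{e:incl}, the $k$th coordinate vanishes on $X_{1/p}$. Since $k$ was arbitrary, $\bigcap_cX_c=\{0\}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:gap}}

\begin{proof}
Take the matrices \eqref{e:ex}. Assertion (i) was deduced from Theorem \ref{t:all} in \S\ref{s:ex}.

For (ii), consider a polynomial certificate. Since $V_1(\be_1)>0=V_1(0)$, some homogeneous component $h$ of $V_1$, of degree $p\ge1$, has $h(\be_1)\ne0$. Fix $m\in\N$ so large that $h(m\be_1+\be_2)\ne0$ and $h(m\be_1+\be_3)\ne0$. For all $n\in\N$,
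\[
A_2^mA_1^n\be_2=2^{-n}(m\be_1+\be_2),\qquad
A_1^mA_2^n\be_3=2^{Kn}\nu^m(m\be_1+\be_3).
\]
By \eqref{e:c2} with $v=0$ and \eqref{e:c3}, the polynomials
\[
t\mapsto V_1(tA_2^mA_1^n\be_2)\qquad\text{and}\qquad t\mapsto V_1(tA_1^mA_2^n\be_3)
\]
are bounded on $[-1,1]$ by $C\lambda_1^n$ and $C\lambda_2^n$, respectively. Their degrees are bounded independently of $n$, so their coefficients obey bounds of the same form. The coefficients of $t^p$ give $2^{-pn}\le C\lambda_1^n$ and $2^{Kpn}\le C\lambda_2^n$. Letting $n\to\infty$, we get
\begin{equation}\label{e:rates}
\lambda_1\ge2^{-p},\qquad\lambda_2\ge2^{Kp}.
\end{equation}
Also $\mu_{12}\mu_{21}\ge1$ by \eqref{e:c3}, and a closed walk uses the edges $(1,2)$ and $(2,1)$ equally often. Hence
\[
\Xi(W)\ge p\bigl(Kn_2(W)-n_1(W)\bigr)\ln2,
\]
which proves (ii).

For the planar statement take $A_1=\operatorname{diag}(1/2,\nu)$ and $A_2=\operatorname{diag}(1,2^K)$. The blocks are the uncoupled $S_2$ and $S_3$ of \S\ref{s:ex}, so (i) follows from Theorem \ref{t:all} with the same weights. The functions of a homogeneous certificate have a common degree $p$, by \eqref{e:c3}, and $\lambda_i\ge\rho(A_i)^p$. This is \eqref{e:rates} again.
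\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{c:low}]
Finitely many intervals that meet in pairs have a common point. The first assertion therefore follows from Theorems \ref{t:all} and \ref{t:classes}(i), which also provide a convex polynomial certificate. For $d\le2$, the only remaining case is that of two uncoupled scalar blocks $S\ne T$. Then $Y_S$ and $Y_T$ are different lines. For $c\in J_S$ and $c'\in J_T$ we have $X_c\cap X_{c'}\subset Y_T\cap Y_S=\{0\}$, and Theorem \ref{t:classes}(ii) applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:lp}]
If \eqref{e:silp} holds, then $1/p_{ST}\in J_S\cap J_T$, so $w$ is attainable by Theorem \ref{t:all}. Conversely, let $w\in\Omega(W)$ be attainable. Choosing $1/p_{ST}\in J_S\cap J_T$ gives $p_{ST}\ln\rho_{ST}(A_u)\le w(u)-\delta\abs u$, with one $\delta>0$ for all pairs. Dividing $w$ and the $p_{ST}$ by $\delta$ gives \eqref{e:silp}.

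Now let the $A_i$ be invertible and simultaneously triangularizable over $\mathbb C$. The complexification of a block is then a scalar block or the sum of two conjugate scalar blocks. Hence $B\mapsto\rho(B^S)$ is multiplicative on $\A$. Write $m_i$ for the maximum in \eqref{e:lp}.

Suppose that \eqref{e:silp} holds. The loops give $m_i<w_{ii}$. The non-loop edges of $\widehat W$, if there are any, form a closed run with matrix $\Id$, which has positive weight by \eqref{e:silp}. So $\sum_in_i(W)m_i<w(\widehat W)<0$.

Conversely, suppose that \eqref{e:lp} holds. Put $w_{ii}=m_i+\varepsilon$, and $w_{ij}=\varepsilon$ for $i\ne j$. Since $m_i<0$ exactly when $\rho(A_i)<1$, we have $w\in\Omega(W)$ for small $\varepsilon>0$. Multiplicativity gives $1/p_{ST}\in J_S\cap J_T$ for all $(S,T)\in\mathcal D$, so $w$ is attainable.
\end{proof}

\end{document}
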